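# The ODE Limit of the $(1,\lambda)$ Evolution Strategy via Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the weak convergence theorem of Yin, Rudolph, and Schwefel for the $(1,\lambda)$ evolution strategy in stochastic approximation form. The hypotheses are theirs: a smooth convex objective with bounded Hessian, normal mutations, a continuous gain and mean direction, and a limit equation with a unique global solution from every point. As in their proof, offspring are ranked at a fixed scale. The argument consists of one variance computation and one application of the Arzelà–Ascoli theorem. It also shows that a deviation of fixed size on a fixed time interval has probability $O(a)$, where $a$ is the step size. When offspring are ranked at the scale of the actual step, the same argument gives a different limit, a rescaled gradient flow.

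**Keywords**

Evolution strategy, stochastic approximation, weak convergence, ordinary differential equation, stopping time.

## 1. Introduction

In this work, we simplify the proof of the main theorem of Yin, Rudolph, and Schwefel (1995, Theorem 3.3), a paper we refer to as YRS. The theorem concerns a constant step size recursion with continuous drift. It says that the interpolated iterates converge weakly to the solution of an ordinary differential equation (ODE) as the step size vanishes, provided that the ODE has a unique solution from every point.

Evolution strategies go back to Rechenberg (1973) and Schwefel (1981); Beyer (2001) surveys their theory. YRS analyzed the $(1,\lambda)$ strategy by the direct averaging method of Kushner (1984). They truncate the algorithm, apply a tightness criterion, and pass to a Skorokhod representation. They then average over blocks, identify the limit through a martingale problem, and remove the truncation.

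Shorter arguments are known for Lipschitz drifts. Following Kurtz (1971), Darling and Norris (2008) and Warnke (2019) combine a maximal inequality for martingales with Gronwall's lemma. Armbruster (2016) uses only two moments, but requires a twice differentiable drift on a bounded state space. These results do not give the theorem of YRS, in which the drift is merely continuous and has no growth bound.

General theories cover less regular drifts. Bianchi, Hachem, and Salim (2019, Theorem 5.1) obtain convergence to a differential inclusion by way of tightness. Closest to our proof is the pathwise ODE method of Kushner and Clark (1978), which has set-valued, constant step versions due to Gast and Gaujal (2012) and Roth and Sandholm (2013). That method has three parts. The iterates are confined, by assumption or by localization. The accumulated noise is bounded uniformly in time. Finally, compactness shows that an approximate solution is close to a solution.

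Our observation is that the uniform bound on the noise is unnecessary, and that a single stopping time takes care of confinement. We stop the algorithm when it leaves a tube around the solution. The noise then only has to be small at that moment and in time average, and only on *one* sample path that leaves the tube. A variance computation supplies such a path, and compactness gives a contradiction. No truncated algorithm, tightness criterion, martingale problem, maximal inequality, or Gronwall lemma is used.

The individual devices are classical. The compactness step is that of Peano's existence theorem, and taking a variance at an exit time is the idea behind Kolmogorov's inequality. Stopping at the edge of a tube appears in Warnke (2019, Lemma 8). Riordan and Warnke (2016) use uniqueness and compactness in place of Lipschitz estimates for random graph processes. Our contribution is the shorter proof obtained by combining these devices.

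The rest of the paper is arranged as follows. Section 2 sets up the recursion, and Section 3 contains the theorem and its entire proof. Section 4 applies the same proof to ranking at the scale of the step and to random initial points. Section 5 closes with some remarks, and an appendix proves a lemma used only in Section 4.

## 2. Problem Setup

### 2.1 The $(1,\lambda)$ Evolution Strategy

Let $f:\mathbb R^d\to\mathbb R$ be the objective, $f_x$ its gradient, and $\lambda\ge2$. A prime denotes transposition. Given a parent $x$, a scale $\sigma\ge0$, and mutations $z=(z(1),\dots,z(\lambda))\in(\mathbb R^d)^\lambda$, define the winning mutation by
$$\psi_\sigma(x,z)=z(i),\qquad i\text{ the smallest index minimizing }f(x+\sigma z(i)).$$
One generation of the strategy replaces $x$ by $x+\sigma\psi_\sigma(x,z)$.

### 2.2 A Recursive Algorithm

Let $H:\mathbb R^d\to[0,\infty)$ vanish at $0$ and nowhere else, and write $h(x)=H(f_x(x))$. For a step size $0<a\le1$ and a point $x_0\in\mathbb R^d$, the recursion of YRS is
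$$x_{n+1}=x_n+a\,h(x_n)\,\psi_\sigma(x_n,z_n).\tag{1}$$
Its mean direction and its drift are
$$\zeta_\sigma(x)=E\,\psi_\sigma(x,z_0),\qquad b(x)=h(x)\zeta_\sigma(x).$$

**REMARK:** The scale in Equation 1 can be read in two ways. In the theorem and proof of YRS, the mean direction does not depend on $a$, so $\sigma>0$ is fixed. This is the setting of Section 3. In their derivation of the recursion, $\sigma=ah(x_n)$. That case is proved in Section 4.1.

### 2.3 An Assumption

We keep the standing condition of YRS.

**(A)** The objective $f$ is convex and $C^2$, with bounded Hessian $f_{xx}$. The vectors $z_n(i)$, for $n\ge0$ and $1\le i\le\lambda$, are independent with law $N(0,I_d)$.

The map $\psi$ is Borel in $(\sigma,x,z)$. Since the winner is one of the $\lambda$ mutations, for all $x$ and $\sigma$,
$$|\zeta_\sigma(x)|^2\le E|\psi_\sigma(x,z_0)|^2\le\sum_{i=1}^\lambda E|z_0(i)|^2=\lambda d.\tag{2}$$

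## 3. Convergence

Put $x^a(t)=x_n$ for $na\le t<(n+1)a$. This process takes values in $D^d[0,\infty)$, the space of right continuous paths with left limits, equipped with the Skorokhod topology.

**THEOREM 3.1:** *Fix $\sigma>0$. Assume that (A) holds, that $H$ and $\zeta_\sigma$ are continuous, and that*
$$\dot x=b(x)=H(f_x(x))\,\zeta_\sigma(x)\tag{3}$$
*has exactly one solution on $[0,\infty)$ from each initial point. Let $x(\cdot)$ be the solution from $x_0$. Then for all $T,\varepsilon>0$ there is a $C<\infty$ such that*
$$P\Big(\sup_{t\le T}|x^a(t)-x(t)|>\varepsilon\Big)\le Ca,\qquad 0<a\le1.\tag{4}$$
*In particular, as $a\to0$, $\{x^a(\cdot)\}$ is tight in $D^d[0,\infty)$ and converges weakly to $x(\cdot)$.*

**REMARK:** The last sentence is Theorem 3.3 of YRS. Inequality 4 is an additional conclusion.

**PROOF OF THEOREM 3.1:** Fix $T$ and $\varepsilon$, and let $B_a$ be the event in Inequality 4. For $0\le t\le T$, define the exit time, the integrated drift, and the remainder by
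$$\tau=T\wedge\inf\{s\ge0:|x^a(s)-x(s)|>\varepsilon\},$$
$$u(t)=x_0+\int_0^{t\wedge\tau}b(x^a(s))\,ds,\qquad r(t)=x^a(t\wedge\tau)-u(t).$$
For $s<\tau$, the point $x^a(s)$ lies in the compact set $S$ of points within distance $\varepsilon$ of $x([0,T])$. Let $L=\sqrt{\lambda d}\,\max_Sh$. By Inequality 2, $|b|\le L$ on $S$, so $u$ is $L$-Lipschitz.

*Step 1 (the remainder is small in mean square):* Let
$$e_k=I_{\{\tau\ge(k+1)a\}}\,h(x_k)\,[\psi_\sigma(x_k,z_k)-\zeta_\sigma(x_k)].$$
The event in the indicator is determined by $x_0,\dots,x_k$, and it forces $x_k\in S$. Since $z_k$ is independent of $z_0,\dots,z_{k-1}$, the vector $e_k$ has mean zero given these variables. Hence the $e_k$ are orthogonal, and $E|e_k|^2\le L^2$ by Inequality 2. Summing Equation 1 over the first $m=\lfloor(t\wedge\tau)/a\rfloor$ steps gives
$$r(t)=a\sum_{k:\,(k+1)a\le t}e_k-\int_{ma}^{t\wedge\tau}b(x^a(s))\,ds.$$
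The sum has at most $T/a$ terms, and the integral has norm at most $La$. Thus $E|r(t)|^2\le2TL^2a+2L^2a^2$, and
$$\Delta:=|r(T)|^2+\int_0^T|r(t)|^2\,dt\quad\text{satisfies}\quad E\Delta\le2(T+1)^2L^2a.\tag{5}$$

*Step 2 (one exiting path for each step size):* Suppose that Inequality 4 fails for every $C$. Then $P(B_{a_j})/a_j\to\infty$ along some sequence, and necessarily $a_j\to0$. By Inequality 5,
$$E(\Delta\mid B_{a_j})\le \frac{2(T+1)^2L^2a_j}{P(B_{a_j})}\longrightarrow0.$$
We can therefore choose one outcome in each $B_{a_j}$ so that the corresponding values of $\Delta$ tend to $0$. Write $\tau_j,u_j,r_j$ for $\tau,u,r$ at these outcomes. They are deterministic, $r_j(T)\to0$, and $r_j\to0$ in $L^2[0,T]$.

Pass to a subsequence along which $\tau_j\to\tau_*$, $r_j\to0$ almost everywhere, and, by the Arzelà–Ascoli theorem, $u_j\to v$ uniformly. By definition,
$$u_j(t)=x_0+\int_0^{t\wedge\tau_j}b(u_j(s)+r_j(s))\,ds.\tag{6}$$
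The integrand is bounded by $L$ and $b$ is continuous, so bounded convergence yields
$$v(t)=x_0+\int_0^{t\wedge\tau_*}b(v(s))\,ds.$$
Thus $v$ solves Equation 3 on $[0,\tau_*]$. Continuing this piece by the solution from $v(\tau_*)$ gives a solution on $[0,\infty)$, which must be $x(\cdot)$. Hence $v(T)=v(\tau_*)=x(\tau_*)$.

On $B_a$, however, right continuity gives $|x^a(\tau)-x(\tau)|\ge\varepsilon$. Therefore
$$\varepsilon\le|u_j(T)+r_j(T)-x(\tau_j)|\longrightarrow|v(T)-x(\tau_*)|=0.$$
This contradiction proves Inequality 4.

Finally, locally uniform convergence implies Skorokhod convergence. So $x^a(\cdot)\to x(\cdot)$ in probability in $D^d[0,\infty)$, and hence weakly. Tightness along every sequence $a\to0$ follows, since a weakly convergent sequence of laws on a Polish space is tight (Ethier & Kurtz, 1986, Chapter 3). $\square$

**REMARK:** The whole family $\{x^a(\cdot):0<a\le1\}$ is also tight. By Prohorov's theorem, it suffices to extract a weakly convergent subsequence when $a_j\to a_*>0$. Induction on $|x_{n+1}|\le|x_n|+h(x_n)|z_n|$ bounds each $|x_n|$ by a finite random variable that does not depend on $a$. The sequences $(x_n)_{n\ge0}$ are therefore tight in the product topology. The claim follows because the interpolation map $(a,(x_n))\mapsto x^a(\cdot)$ is continuous for $a>0$, as the time change $t\mapsto ta_j/a_*$ shows.

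## 4. Further Asymptotic Results

We give two extensions, each obtained by a small change in the proof above.

### 4.1 Ranking at the Scale of the Step

If the next parent is to be exactly the best offspring, the recursion is
$$x_{n+1}=x_n+a\,h(x_n)\,\psi_{ah(x_n)}(x_n,z_n).\tag{7}$$
Its drift $b_a(x)=h(x)\zeta_{ah(x)}(x)$ depends on $a$. Let $c_\lambda>0$ be the expected maximum of $\lambda$ independent $N(0,1)$ variables, and define
$$b_0(x)=-c_\lambda H(f_x(x))\frac{f_x(x)}{|f_x(x)|}\quad\text{if }f_x(x)\ne0,\qquad b_0(x)=0\quad\text{otherwise.}$$

**THEOREM 4.1:** *Assume that (A) holds and that $H$ is continuous. Then $\dot x=b_0(x)$, $x(0)=x_0$, has exactly one solution $x(\cdot)$ on $[0,\infty)$. The conclusions of Theorem 3.1 hold for Equation 7 with this limit.*

**REMARK:** The two readings of the scale can have different limits. Take $d=1$, $\lambda=2$, $f(x)=x^2/2$, and $x,\sigma>0$. Then $\psi_\sigma(x,z)\ge\min_iz(i)$, with strict inequality when the two offspring are negative and distinct. Hence $\zeta_\sigma(x)>-c_2$ and $b(x)>b_0(x)$.

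The constant $c_\lambda$ is the classical progress coefficient (Beyer, 2001). Whitelam (2026) derives a normalized gradient drift for an elitist scheme by expanding in the mutation scale.

The proof needs one lemma, which is established in the appendix.

**LEMMA 4.2:** *Under the conditions of Theorem 4.1:*

1. *If $a_j\downarrow0$ and $y_j\to y$, then $b_{a_j}(y_j)\to b_0(y)$.*
2. *The field $b_0$ is continuous, and $\dot x=b_0(x)$ has exactly one solution on $[0,\infty)$ from each point.*

**PROOF OF THEOREM 4.1:** In the proof of Theorem 3.1, define $u$ with $b_a$ in place of $b$, and define $e_k$ with $\sigma=ah(x_k)$. Step 1 is unchanged, because Inequality 2 holds for every $\sigma$. In Step 2 we may take the $a_j$ decreasing. The integrand of Equation 6 becomes $b_{a_j}(u_j(s)+r_j(s))$, which tends to $b_0(v(s))$ almost everywhere by part 1 of the lemma. Part 2 identifies $v$ with $x(\cdot)$ on $[0,\tau_*]$, and the rest is unchanged. $\square$

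### 4.2 Random Initial Points

YRS remark that the initial point may be random and may depend on $a$. This case follows as well.

**THEOREM 4.3:** *In the setting of Theorem 3.1 or Theorem 4.1, start the recursion at a random point $x_0^a$ independent of $\{z_n\}$. If $x_0^a$ converges weakly to $x_0$ as $a\to0$, then $x^a(\cdot)$ converges weakly to the solution of the corresponding ODE started at $x_0$.*

**PROOF:** Fix $a_j\downarrow0$, and first take deterministic starting points $p_j\to p$. Center the tube on the solution from $p$, and start $u$ at $p_j$. Step 1 is unchanged. In Step 2, Equation 6 has $p_j$ in place of $x_0$, so $v(0)=p$. The same contradiction shows that the exit probabilities tend to $0$.

Now let $g$ be bounded and continuous on $D^d[0,\infty)$. Let $G_j(p)=Eg(x^{a_j}(\cdot))$ for the recursion started at $p$, and let $G(p)$ be the value of $g$ at the solution from $p$. We have shown that $G_j(p_j)\to G(p)$ whenever $p_j\to p$. By the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11), this property and the weak convergence of $x_0^{a_j}$ imply that $G_j(x_0^{a_j})$ converges weakly to $G(x_0)$. These variables are uniformly bounded, so their expectations converge. By independence, this is the assertion. $\square$

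## 5. Concluding Remarks

The proof of Theorem 3.1 rests on the orthogonality of centered increments and on the Arzelà–Ascoli theorem. It does not use convexity, the bound on the Hessian, or normality. Condition (A) may be replaced there by the requirements that $f$ be $C^1$ and that the $z_n$ be independent, identically distributed, and square integrable, with $E|z_0|^2$ in place of $\lambda d$.

The constant $C$ comes from compactness and is not explicit. Our estimates concern bounded time intervals. The long-time and decreasing step size results of YRS rest on additional Liapunov hypotheses and are not treated here.

## Appendix: The Drift at Vanishing Scale

**PROOF OF LEMMA 4.2:** *Part 1.* If $f_x(y)=0$, then $|b_{a_j}(y_j)|\le\sqrt{\lambda d}\,h(y_j)\to0$, as required.

Otherwise, $\sigma_j=a_jh(y_j)$ is eventually positive and tends to $0$. By the mean value theorem, for each $i$,
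$$\frac{f(y_j+\sigma_jz_0(i))-f(y_j)}{\sigma_j}\longrightarrow f_x(y)'z_0(i).$$
With probability 1, these $\lambda$ limits are distinct. The winning index is then eventually the index $i_*$ that minimizes $w'z_0(i)$, where $w=f_x(y)/|f_x(y)|$. Dominated convergence, with bound $|z_0|$, gives $\zeta_{\sigma_j}(y_j)\to Ez_0(i_*)$.

The components of the $z_0(i)$ orthogonal to $w$ are centered and independent of $i_*$. The component of $z_0(i_*)$ along $w$ is the minimum of $\lambda$ independent standard normal variables. Hence $Ez_0(i_*)=-c_\lambda w$. Multiplying by $h(y_j)\to h(y)$ proves part 1.

*Part 2.* Let $U=\{x:f_x(x)\ne0\}$. Write $b_0=-\kappa f_x$, where $\kappa=c_\lambda h/|f_x|$ on $U$ and $\kappa=0$ elsewhere. On $U$, the function $\kappa$ is positive and continuous. Since $|b_0|=c_\lambda h$ is continuous and vanishes off $U$, the field $b_0$ is continuous everywhere. Local solutions exist by Peano's theorem.

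Along any solution, convexity gives
$$\frac{d}{dt}|f_x(x)|^2=-2\kappa(x)\,f_x(x)'f_{xx}(x)f_x(x)\le0.$$
The speed is therefore at most $c_\lambda\max\{H(p):|p|\le|f_x(x_0)|\}$, so every solution extends to $[0,\infty)$. The same inequality shows that a solution is constant from the first time it is outside $U$. This settles uniqueness for $x_0\notin U$.

For $x_0\in U$, let $y(\cdot)$ solve $\dot y=-f_x(y)$ with $y(0)=x_0$. Because $f_x$ is Lipschitz, this solution is unique and global, and it never reaches an equilibrium. Let $x(\cdot)$ be any solution of $\dot x=b_0(x)$ from $x_0$. While it stays in $U$, the function $s(t)=\int_0^t\kappa(x(q))\,dq$ is a $C^1$ change of time with positive derivative, and $x\circ s^{-1}$ solves the equation for $y$. Hence $x(t)=y(s(t))$ and $\dot s=\kappa(y(s))$, that is,
$$t=\int_0^{s(t)}\frac{dq}{\kappa(y(q))}.$$
This relation determines $s(t)$. Two solutions from $x_0$ thus agree as long as both remain in $U$. By continuity they leave $U$ at the same time and place, if at all, and both are constant afterwards. $\square$

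## References

- Armbruster, B. (2016). *A simple and general proof for the convergence of Markov processes to their mean-field limits*. arXiv:1602.05224.
- Beyer, H.-G. (2001). *The theory of evolution strategies*. Berlin: Springer.
- Bianchi, P., Hachem, W., & Salim, A. (2019). Constant step stochastic approximations involving differential inclusions: Stability, long-run convergence and applications. *Stochastics*, 91, 288–320. arXiv:1612.03831.
- Darling, R. W. R., & Norris, J. R. (2008). Differential equation approximations for Markov chains. *Probability Surveys*, 5, 37–79.
- Ethier, S. N., & Kurtz, T. G. (1986). *Markov processes: Characterization and convergence*. New York: Wiley.
- Gast, N., & Gaujal, B. (2012). Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation*, 69, 623–642.
- Kurtz, T. G. (1971). Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *Journal of Applied Probability*, 8, 344–356.
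- Kushner, H. J. (1984). *Approximation and weak convergence methods for random processes, with applications to stochastic systems theory*. Cambridge, MA: MIT Press.
- Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. New York: Springer.
- Rechenberg, I. (1973). *Evolutionsstrategie: Optimierung technischer Systeme nach Prinzipien der biologischen Evolution*. Stuttgart: Frommann-Holzboog.
- Riordan, O., & Warnke, L. (2016). Convergence of Achlioptas processes via differential equations with unique solutions. *Combinatorics, Probability and Computing*, 25, 154–171.
- Roth, G., & Sandholm, W. H. (2013). Stochastic approximations with constant step size and differential inclusions. *SIAM Journal on Control and Optimization*, 51, 525–555.
- Schwefel, H.-P. (1981). *Numerical optimization of computer models*. Chichester: Wiley.
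- van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.
- Warnke, L. (2019). *On Wormald's differential equation method*. arXiv:1905.08928.
- Whitelam, S. (2026). *Why can genetic algorithms work in high-dimensional search spaces?* arXiv:2606.30619.
- Yin, G., Rudolph, G., & Schwefel, H.-P. (1995). Analyzing the $(1,\lambda)$ evolution strategy via stochastic approximation methods. *Evolutionary Computation*, 3(4), 473–489.
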